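# Covariance-Intersection Distributed Kalman Filtering: A Tight Iterated-Logarithm Law for Forgetting Initial Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Chen, Sun and Yu showed that a node in covariance-intersection (CI)-based distributed Kalman filtering can keep a bounded covariance while nodes feeding it diverge. This paper determines how fast such a node forgets initial errors. The transition matrices, the process noise covariances and their inverses are assumed bounded. If at most $M\ge1$ nodes have unbounded covariances, then on any time-varying graph the squared noise-free error of every other node, averaged over $K$ steps, is $O(1/\lg^{(M-1)}K)$, where $\lg^{(r)}$ is the $r$-fold iterated logarithm. For each fixed $M\ge2$, an aperiodically switched two-dimensional system with $M+1$ nodes attains this order, at a node that measures the whole state at every step. The noise-free error of that node does not tend to zero, and its covariance never forgets the initial covariances. Finally, with self-loops and weights bounded below, a periodic graph restores convergence of the noise-free error. If the transition matrix is periodic too, the average is $O(1/K)$.

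**Index Terms.** Distributed estimation, Kalman filtering, covariance intersection, filter stability, lower bounds.

## I. Introduction

A recursive estimator should keep its covariance bounded, and it should also forget the way it was started. For the centralized Kalman filter, both properties follow from uniform detectability and stabilizability, and the forgetting is exponential [1]. Without stabilizability, convergence of the covariance and decay of the error become different questions [2]. In sensor networks, a standard way to handle unknown correlations is to combine local Kalman filters through the CI rule [3]. This gives CI-based distributed Kalman filtering [4].

Boundedness of this filter was established in [4] for collectively observable systems on strongly connected graphs, and a hybrid variant was analyzed in [5]. For time-varying plants on a fixed strongly connected graph, [6, Theorem 5] proved that the mean error tends to zero. Convergence of the covariances in time-invariant systems was obtained in [7]. The closest work is [8], which drops connectivity. Its Theorem 1 bounds the covariance of one node whenever the nodes that uniformly reach it observe the plant, regardless of whether other nodes diverge. Its Theorems 2 and 3 show that initial covariances and errors are forgotten, but they require a periodic system in which *every* node meets that condition. Two questions are therefore left: 1) Does a node with bounded covariance forget initial errors when some other nodes diverge? 2) If it does in some sense, at what rate?

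This paper answers both questions under the bounds of Assumption 1 below.

- For general time-varying systems with at most $M\ge1$ nodes of unbounded covariance, the averaged squared response of any other node to initial errors and finite-energy noises is $O(1/\lg^{(M-1)}K)$.
- For each fixed $M\ge2$, an explicit system attains this order. The worst-case forgetting time is thus a tower of $M-1$ exponentials. Already with three nodes, the boundedness in [8, Theorem 1] cannot be improved to asymptotic stability.
- For periodic graphs, the response of a node with bounded covariance tends to zero. If the transition matrix is also periodic, the node has a finite energy gain, whatever $M$ is.

**Notations:** $\|\cdot\|$ is the Euclidean or induced norm, and $\|\zeta\|_X^2\triangleq\zeta^{\mathrm T}X\zeta$. Matrix inequalities are in the Loewner order. The unit vectors of $\mathbb R^2$ are $u_1,u_2$. Logarithms have base 2. We set $\lg^{(0)}K\triangleq K$ and $\lg^{(r)}K\triangleq\max\{1,\log\lg^{(r-1)}K\}$.

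## II. Problem Formulation

### A. System description

The plant and the sensors are

$$x(k)=A(k-1)x(k-1)+w(k-1),\qquad z_i(k)=C_i(k)x(k)+v_i(k),\tag{1}$$

where $x(k)\in\mathbb R^n$ and $i\in\mathbb N\triangleq\{1,\dots,N\}$. The filter is designed for noise covariances $Q(k)>0$ and $R_i(k)>0$. Communication at moment $k$ follows a directed graph $\mathbb G(k)$, and $\mathbb I_i(k)$ is the set of in-neighbors of node $i$.

### B. CI-based distributed Kalman filtering

The filter of [4], [8] is written here in information form.

*Step 0 (Initialization).* Node $i$ chooses $\hat x_i(0)$ and $\hat P_i(0)>0$.

*Step 1 (Local Estimation).* Node $i$ computes

$$\bar x_i(k)=A(k-1)\hat x_i(k-1),\qquad \bar P_i(k)=A(k-1)\hat P_i(k-1)A(k-1)^{\mathrm T}+Q(k-1),\tag{2}$$

and then, with the argument $k$ omitted,

$$P_i^{-1}=\bar P_i^{-1}+C_i^{\mathrm T}R_i^{-1}C_i,\qquad P_i^{-1}x_i=\bar P_i^{-1}\bar x_i+C_i^{\mathrm T}R_i^{-1}z_i.\tag{3}$$

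*Step 2 (Information Exchange).* Node $i$ collects $(x_j,P_j)$ for $j\in\mathbb I_i(k)$.

*Step 3 (Information Fusion).* Node $i$ computes

$$\hat P_i^{-1}=\sum_j\pi_{ji}(k)P_j^{-1},\qquad \hat P_i^{-1}\hat x_i=\sum_j\pi_{ji}(k)P_j^{-1}x_j.\tag{4}$$

The weights are deterministic and nonnegative, vanish for $j\notin\mathbb I_i(k)$, and sum to one over $j$.

### C. Problems of interest

The error $e_i(k)\triangleq x(k)-\hat x_i(k)$ is linear in the initial errors and the noises, which we treat as deterministic inputs. With $v_j(0)\triangleq0$, their energy is

$$J\triangleq\max_j\|e_j(0)\|^2_{\hat P_j(0)^{-1}}+2\sum_{k\ge0}\nu(k),\qquad \nu(k)\triangleq\|w(k)\|^2_{Q(k)^{-1}}+\max_j\|v_j(k)\|^2_{R_j(k)^{-1}}.$$

Forgetting at node $i$ is measured by

$$\Gamma_i(K)\triangleq\sup_{J\le1}\frac1K\sum_{k=1}^K\|e_i(k)\|^2.$$

In particular, $\Gamma_i(K)=O(1/K)$ means that the energy gain is finite. The problems are:

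- to find the worst-case order of $\Gamma_i(K)$ at a node with bounded covariance;
- to find how periodicity changes the answer.

**Remark 1.** Under zero-mean noises, the bias $\mathrm E[e_i(k)]$ obeys the noise-free recursion. Under the unbiased initialization used in [8], the noise-free response is the part of the random error caused by the initial errors. Our lower bound limits how far the theorems of [8] can be strengthened, and does not contradict them.

## III. The General Time-Varying Case

**Definition 1.** Node $i$ is *bounded* if $\sup_k\|\hat P_i(k)\|<\infty$, and *unbounded* otherwise.

The following is Assumption 1 of [8], with self-loops made explicit.

**Assumption 1.** There are positive constants such that, for all $k$,

$$a_lI\le A(k)A(k)^{\mathrm T}\le a_uI,\qquad q_lI\le Q(k)\le q_uI.$$

The matrices $C_i(k)$, $R_i(k)$ and $R_i(k)^{-1}$ are bounded. Moreover, $i\in\mathbb I_i(k)$, and $\pi_{ji}(k)\ge\pi_l>0$ for $j\in\mathbb I_i(k)$.

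### A. Upper bound

A node affects the errors of its neighbors through its information-weighted prediction error. Define

$$y_i(k)\triangleq\bar P_i(k)^{-1}\big(x(k)-\bar x_i(k)\big),\qquad V_i(k)\triangleq\|y_i(k)\|^2_{\bar P_i(k)}\ge q_l\|y_i(k)\|^2.$$

By Lemma A.1 in the Appendix, for $k\ge1$,

$$y_i(k+1)=G_i(k)\sum_j\pi_{ji}(k)y_j(k)+b_i(k).\tag{5}$$

Here $b_i(k)$ depends only on the noises, and

$$G_i(k)=\big(I-\bar P_i(k+1)^{-1}Q(k)\big)A(k)^{-\mathrm T},\qquad \|G_i(k)\|\le g\triangleq\max\Big\{2,\frac{1+q_u/q_l}{\sqrt{a_l}}\Big\}.$$

The same lemma shows that one step of (5), started from *arbitrary* vectors $y_j(k)$, satisfies

$$V_i(k+1)+\frac{q_l}2\|y_i(k+1)\|^2\le\sum_j\pi_{ji}(k)V_j(k)+2\nu(k).\tag{6}$$

The next proof has three stages. First, we show that if $r$ of the unbounded nodes have small $y_j$ most of the time, then so do $r+1$ of them. Second, we iterate this step, losing one logarithm each time. Third, we pass the estimate to the bounded nodes.

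**Theorem 1.** *Consider (1)–(4) under Assumption 1. Suppose that $\hat P_j(k)\le pI$ for all $k\ge0$ and all $j$ in a set $\mathbb S$, and that at most $M\ge1$ nodes lie outside $\mathbb S$. Then*

$$\Gamma_i(K)\le\frac{c}{\lg^{(M-1)}K},\qquad i\in\mathbb S,\ K\ge1,\tag{7}$$

*where $c$ depends only on $a_l,a_u,q_l,q_u$ and $p$.*

*Proof.* Let $J\le1$, so that $V_j(k)\le1$ by Lemma A.1. Put $\mathbb U=\mathbb N\setminus\mathbb S$ and $\bar p=a_up+q_u$. Then $\bar P_j(k)\le\bar pI$ for $j\in\mathbb S$. Let $d_1(k)\le\dots\le d_{|\mathbb U|}(k)$ be the numbers $\|y_j(k)\|^2$, $j\in\mathbb U$, in increasing order. Set $d_0(k)=0$ and $E_r=\frac1K\sum_{k=1}^Kd_r(k)$.

*Stage 1.* Fix $0\le r<|\mathbb U|$ and an interval $\mathcal I$ of at most $L$ moments, beginning at $k_0\ge1$. Let $\mathbb Z(k)\subset\mathbb U$ consist of $r$ nodes with the smallest $\|y_j(k)\|$.

Define an auxiliary trajectory $\tilde y$ on $\mathcal I$. It starts from $y(k_0)$ and follows (5) with the same noises. At every moment $k$, including $k_0$, its components in $\mathbb Z(k)$ are reset to zero.

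The deviation $\Delta(k)=\max_j\|y_j(k)-\tilde y_j(k)\|^2$ satisfies

$$\Delta(k_0)=d_r(k_0),\qquad \Delta(k+1)\le\max\{g^2\Delta(k),\,d_r(k+1)\}.$$

Since $\sum_{s=0}^{L-1}g^{2s}\le g^{2L}$, it follows that

$$\sum_{k\in\mathcal I}\Delta(k)\le g^{2L}\sum_{k\in\mathcal I}d_r(k).\tag{8}$$

Next, let

$$W(k)=\max_{j\in\mathbb N}\|\tilde y_j(k)\|^2_{\bar P_j(k)},\qquad m(k)=\min_{j\in\mathbb U\setminus\mathbb Z(k)}\|\tilde y_j(k)\|^2.$$

The maximum $W(k+1)$ is attained at some $j^*\notin\mathbb Z(k+1)$. Applying (6) at that node gives

$$\frac{q_l}2\|\tilde y_{j^*}(k+1)\|^2\le W(k)-W(k+1)+2\nu(k).$$

If $j^*\in\mathbb U$, then $m(k+1)\le\|\tilde y_{j^*}(k+1)\|^2$. If $j^*\in\mathbb S$, then $m(k+1)\le W(k+1)/q_l\le(\bar p/q_l)\|\tilde y_{j^*}(k+1)\|^2$. In both cases,

$$m(k+1)\le\frac{2\bar p}{q_l^2}\big(W(k)-W(k+1)+2\nu(k)\big).$$

Summing, with $W(k_0)\le1$ and $m(k_0)\le1/q_l$, yields $\sum_{k\in\mathcal I}m(k)\le5\bar p/q_l^2$.

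Now $d_{r+1}(k)=\min_{j\in\mathbb U\setminus\mathbb Z(k)}\|y_j(k)\|^2\le2m(k)+2\Delta(k)$. For $1\le L\le K$, split $\{1,\dots,K\}$ into at most $2K/L$ such intervals. With $c_1=10\bar p/q_l^2$, inequality (8) gives

$$E_{r+1}\le\frac{2c_1}L+2g^{2L}E_r.\tag{9}$$

*Stage 2.* Let $c_2=32c_1\log g$. We prove by induction that $E_r\le c_2/\lg^{(r-1)}K$ for $1\le r\le|\mathbb U|$. The case $r=1$ follows from (9) with $E_0=0$ and $L=K$.

Suppose that $E_r\le c_2/\lambda$, where $\lambda=\lg^{(r-1)}K$. If $\lambda\le\max\{2^{12},g^4\}$, then $\lg^{(r)}K\le12\log g$, and the trivial bound $E_{r+1}\le1/q_l$ suffices. Otherwise, take $L=\lfloor\log\lambda/(4\log g)\rfloor\in[1,K]$. Then $g^{2L}\le\sqrt\lambda$ and $\sqrt\lambda\ge4\log\lambda$, so

$$E_{r+1}\le\frac{16c_1\log g}{\log\lambda}+\frac{2c_2}{\sqrt\lambda}\le\frac{c_2}{\log\lambda}.$$

Consequently, $E_{|\mathbb U|}\le c_2/\lg^{(M-1)}K$. This also holds when $\mathbb U$ is empty.

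*Stage 3.* Let $s(k)=\max_{j\in\mathbb S}V_j(k)^{1/2}$ and $\theta=(1+q_l/(2\bar p))^{-1/2}<1$. Split (5) into the contributions of $\mathbb S$, of $\mathbb U$ and of the noises. Bound the first by (6), the second by $\|G_i\|\le g$, and the third by Lemma A.1. This gives

$$s(k+1)\le\theta s(k)+g\sqrt{\bar p\,d_{|\mathbb U|}(k)}+\sqrt{2\nu(k)}.$$

Hence

$$\Big(\sum_{k=1}^Ks(k)^2\Big)^{1/2}\le\frac{2+g\sqrt{\bar pKE_{|\mathbb U|}}}{1-\theta}.$$

Finally, Lemma A.1 gives, for $i\in\mathbb S$,

$$\|e_i(k)\|^2\le2p^2\max_j\|y_j(k)\|^2+2p\nu(k).\tag{10}$$

Since $\max_j\|y_j(k)\|^2\le d_{|\mathbb U|}(k)+s(k)^2/q_l$, the average of (10) is at most a constant times $E_{|\mathbb U|}+1/K$. This proves (7). ∎

### B. Matching lower bound

By (6), an isolated filter uses up $V_i$ whenever $y_i$ is large, so it can disturb its neighbors significantly only finitely often. A network escapes this limit by copying.

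In the construction, node 1 stores an error at a scale so large that the process noise barely erodes it. It repeatedly gives node 2 a copy at a smaller scale, and a copy takes time logarithmic in the original scale. Node 2 passes many smaller copies to node 3, and so on. Each additional node takes one more logarithm of the average time between visible errors.

**Theorem 2.** *For every $M\ge2$, there is a system satisfying Assumption 1, with $n=2$, $N=M+1$, $a_l=1/4$, $a_u=4$, $\pi_l=1/2$, and with $Q$, $R_j$ and $\hat P_j(0)$ all equal to identity matrices, that has the following properties.*

1. *$C_N(k)=I$ and $\hat P_N(k)\le2I$ for all $k$, while nodes $1,\dots,M$ are unbounded.*
2. *Let $e_1(0)=u_1$, and let all other initial errors and all noises vanish, so that $J=1$. Then $\limsup_{k\to\infty}\|e_N(k)\|\ge2^{-M-7}$. Moreover, for some $c_M>0$ and all sufficiently large $K$,*

$$\frac1K\sum_{k=1}^K\|e_N(k)\|^2\ge\frac{c_M}{\lg^{(M-1)}K}.\tag{11}$$

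*Proof.* *The system.* Let $D=\mathrm{diag}(1/2,2)$ and $C_0=[1,\,-1]$. Every $A(k)$ will be $D$ or $D^{-1}$.

A node $j\le M$ has $C_j(k)=0$ unless it is said to *measure*, in which case $C_j(k)=C_0$. It hears only itself unless the edge $(j-1,j)$ is said to be *active*. Node $N$ has $C_N=I$ and always hears itself and node $M$. Each node weights its in-neighbors equally, so $\hat P_N(k)^{-1}\ge I/2$. A *step* is one pass through (2)–(4).

For $1\le m<M$ and integers $0\le\ell'<\ell$, put $H=3\ell$. The operation $\mathrm{Copy}(m,\ell,\ell')$ consists of three sweeps of $2H$ steps each.

| Sweep | Steps $1,\dots,H$ | Steps $H+1,\dots,2H$ | Events |
|---|---|---|---|
| 1 | $A=D^{-1}$ | $A=D$ | Node $m$ measures at step $2H$. |
| 2 | $A=D$ | $A=D^{-1}$ | Edge $(m,m+1)$ is active at step $H$. Node $m$ measures at step $2H$. |
| 3 | $A=D^{-1}$ | $A=D$ | Node $m+1$ measures at step $\ell-\ell'$. |

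Choose an integer $\Lambda\ge6M\cdot2^{M+3}$ such that

$$8+3M\lambda^M(2\lambda)^6\le4^\lambda\quad\text{for all }\lambda\ge\Lambda.\tag{12}$$

Given $\ell$, set $\ell_1=\ell$, $\ell_{m+1}=\lceil\log\ell_m\rceil$ for $m\le M-2$, and $\ell_M=0$. Fix $\ell_*$ such that $\ell_{M-1}\ge\Lambda$ whenever $\ell\ge\ell_*$. For such $\ell$, the numbers $\ell_m$ are strictly decreasing in $m$ and nondecreasing in $\ell$.

Define blocks recursively:

- $B_{M-1}$ is $\mathrm{Copy}(M-1,\ell_{M-1},0)$.
- For $m\le M-2$, $B_m$ is $\mathrm{Copy}(m,\ell_m,\ell_{m+1})$ followed by $\ell_m$ repetitions of $B_{m+1}$.

*Epoch $\ell$* consists of $2^\ell$ repetitions of $B_1$, followed by two steps with $A=D^{-1}$. The system runs $2\ell_*$ steps with $A=D^{-1}$, and then the epochs $\ell_*,\ell_*+1,\dots$

At step $2H-1$ of sweep 1, the covariance $Q$ added at step $H$ has grown to $D^{2(H-1)}$, and no node $j\le M$ has measured or heard another node in between. Thus $\|\hat P_j\|\ge4^{H-1}$ at that step. Since $H$ is unbounded, assertion 1 follows.

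*Two invariants.* We use the least-squares form of the Kalman filter [9], combined with the averaging (4). Define nonnegative functions by $\varphi_j(0,\zeta)=\|\zeta-e_j(0)\|^2$ and

$$\varphi_i(k,\zeta)=\sum_j\pi_{ji}(k)\Big\{\min_\eta\big[\varphi_j(k-1,\eta)+\|\zeta-A(k-1)\eta\|^2\big]+\|C_j(k)\zeta\|^2\Big\}.\tag{13}$$

Completing squares and comparing with (2)–(4) shows that

$$\varphi_i(k,\zeta)=\|\zeta-e_i(k)\|^2_{\hat P_i(k)^{-1}}+\text{a term independent of }\zeta.\tag{14}$$

At a given moment, say that node $j$ has

- the *certificate* $(f,\gamma)$ if $\varphi_j(k,\zeta)\ge(f^{\mathrm T}\zeta-1)^2/\gamma$ for all $\zeta$;
- the *anchor* $(a,\delta)$ if $\varphi_j(k,a)\le\delta$.

Lemma A.2 describes how one copy changes these objects. Write $\sigma_m=4^{\ell_m}$. We claim that:

- (P1) Whenever $B_m$ begins, node $m$ has a certificate $(u_1/\sigma_m,\gamma_m)$, where $\gamma_m=7\cdot2^{m-1}-5$, and its anchor is at $\sigma_mu_1$.
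- (P2) Between copies, the anchor of each node $m\le M$ has $\delta\le6m/\Lambda$.

The claims are proved together by induction on time.

First, Lemma A.2 needs the receiver's anchor to be at $\beta u_1$ with $0\le\beta\le\sigma_m$. The receiver starts with the anchor $(0,0)$, and every copy it receives moves the anchor to $\sigma_{m+1}u_1$. Before it next receives a copy, at most one epoch ends, which multiplies the anchor by 4. Since $4\sigma_{m+1}\le\sigma_m$ and $\sigma_m$ never decreases, the requirement holds.

Second, consider node $m$ during one $B_m$. It sends one copy. It is then idle during at most $M\ell_m^M$ further copies, each with $\sigma^3\le(2\ell_m)^6$ in the notation of Lemma A.2. By that lemma and (12), its vectors $f$ and $a$ return to their starting values, and

$$\gamma\text{ increases by at most }1/\sigma_m,\qquad\delta\text{ increases by at most }2/\sigma_m.\tag{15}$$

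Node 1 starts with the certificate $(u_1,1)$ and the anchor $(u_1,0)$. By rule (R1) in the Appendix, the first $2\ell_*$ steps turn these into $(4^{-\ell_*}u_1,4/3)$ and $(4^{\ell_*}u_1,0)$. By (15) and (R1), epoch $\ell$ changes the scale from $4^\ell$ to $4^{\ell+1}$ and adds at most $2\cdot2^{-\ell}$ to each of $\gamma$ and $\delta$. The total increase is at most $4\cdot2^{-\Lambda}\le\min\{2/3,6/\Lambda\}$. This proves both claims for node 1.

Just after receiving a copy, node $m+1$ has $\gamma\le2\gamma_m+4$ and

$$\delta\le\frac{6m+6(m+1)}{2\Lambda}+7\cdot4^{-\Lambda}\le\frac{6m+4}\Lambda.$$

If $m+1<M$, it begins $\ell_m$ blocks $B_{m+1}$ before it next receives a copy. Since $\ell_m/\sigma_{m+1}\le1/\ell_m\le1/\Lambda$, (15) shows that these add at most $1/\Lambda$ to $\gamma$ and $2/\Lambda$ to $\delta$. As $\gamma_{m+1}=2\gamma_m+5$, the induction is complete.

*The error at node $N$.* Let a block $B_{M-1}$ end at moment $k$. Node $M$ then has the certificate $(u_1,2^{M+2})$ and the anchor $(u_1,2^{-M-3})$. It neither measures nor hears another node at this step, so $\hat P_M(k)^{-1}e_M(k)=y_M(k)$. By (14),

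$$2u_1^{\mathrm T}y_M(k)\ge\varphi_M(k,0)-\varphi_M(k,u_1)\ge2^{-M-3}.$$

Fusion at node $N$ gives $y_M(k)=2\hat P_N(k)^{-1}e_N(k)-y_N(k)$. Here

$$2\hat P_N(k)^{-1}=\bar P_M(k)^{-1}+\bar P_N(k)^{-1}+I\le3I,\qquad\|y_N(k)\|\le2\|e_N(k-1)\|.$$

Therefore

$$\max\{\|e_N(k)\|,\|e_N(k-1)\|\}\ge2^{-M-4}/5\ge2^{-M-7}.\tag{16}$$

*Counting.* Let $B_m$ last $t_m$ steps and contain $n_m$ blocks $B_{M-1}$. Then $t_{M-1}=18\ell_{M-1}$, $n_{M-1}=1$, and

$$t_m=18\ell_m+\ell_mt_{m+1},\qquad n_m=\ell_mn_{m+1}.$$

Thus $t_m/n_m\le18+t_{m+1}/n_{m+1}$, which gives $t_1+2\le18(M+\ell_{M-1})n_1$. Also $n_1\le\ell^M$.

If moment $K$ lies in epoch $\ell>\ell_*$, then $2^{\ell-1}\le K$. Hence $\ell_{M-1}=O(\lg^{(M-1)}K)$ in this and all earlier epochs. The initial steps and the unfinished $B_1$ occupy only $O(\log^{M+1}K)$ moments. The number of blocks $B_{M-1}$ completed by moment $K$ is therefore at least a positive constant times $K/\lg^{(M-1)}K$ for large $K$. The pairs of moments in (16) are disjoint, so (11) follows. ∎

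The reported covariance also remembers its initialization.

**Corollary 1.** *In the system of Theorem 2, replace $\hat P_1(0)=I$ by $\mathrm{diag}(2,1)$, and mark the resulting covariances by primes. Then*

$$\hat P_N'(k)-\hat P_N(k)\ge\tfrac12e_N(k)e_N(k)^{\mathrm T},$$

*where $e_N$ is the response in Theorem 2. In particular, this difference does not tend to zero.*

*Proof.* Let $\xi_j=\hat P_j^{-1}e_j$. We show by induction that $(\hat P_j')^{-1}\le\hat P_j^{-1}-\frac12\xi_j\xi_j^{\mathrm T}$, which holds at $k=0$.

In the prediction step, $\|\zeta\|^2_{\bar P_j^{-1}}$ is the minimum of $\|\eta\|^2_{\hat P_j^{-1}}+\|\zeta-A\eta\|^2$. The minimizer $\eta=\hat P_jA^{\mathrm T}\bar P_j^{-1}\zeta$ satisfies $\xi_j^{\mathrm T}\eta=y_j^{\mathrm T}\zeta$. Using this $\eta$ in the primed problem gives $(\bar P_j')^{-1}\le\bar P_j^{-1}-\frac12y_jy_j^{\mathrm T}$.

The measurement terms of the two filters agree. After fusion, $\xi_i=\sum_j\pi_{ji}y_j$, so $\sum_j\pi_{ji}y_jy_j^{\mathrm T}\ge\xi_i\xi_i^{\mathrm T}$. This closes the induction. Inverting by the Sherman–Morrison formula proves the claim. ∎

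**Remark 2.** Let $\mathrm{tw}_0(t)=t$ and $\mathrm{tw}_r(t)=2^{\mathrm{tw}_{r-1}(t)}$. Theorem 1 guarantees $\Gamma_i(K)\le\varepsilon$ once $K\ge\mathrm{tw}_{M-1}(c/\varepsilon)$. For small $\varepsilon$, Theorem 2 gives $\Gamma_N(K)>\varepsilon$ from a fixed moment until $K$ reaches $\mathrm{tw}_{M-1}(c_M/\varepsilon)$. The height of the tower is thus exact. Tower-type convergence times are also known for flocking dynamics [10], through a different mechanism.

**Remark 3.** Node $N$ observes the plant on its own, so it meets the hypothesis of [8, Theorem 1]. Yet two unbounded nodes can deprive it of asymptotic stability and of a finite energy gain. By Theorem 1, one unbounded node cannot.

## IV. The Periodic Time-Varying Case

The links in Theorem 2 are used aperiodically. We now show that this is necessary for non-convergence. Unlike Theorems 2 and 3 of [8], the next result allows any number of unbounded nodes.

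**Assumption 2.** For some $T\ge1$, $\mathbb G(k+T)=\mathbb G(k)$ for all $k$.

The proof first sums (6) over groups of nodes that hear nobody outside the group. It then shows that the remaining nodes lose old information geometrically.

**Theorem 3.** *Consider (1)–(4) under Assumptions 1 and 2, and let node $i$ be bounded.*

1. *If $J<\infty$, then $e_i(k)\to0$.*
2. *If also $A(k+T)=A(k)$ for all $k$, then $\Gamma_i(K)\le c/K$, where $c$ depends on the system and the initial covariances.*

*Proof.* Below, $c$ denotes constants independent of time, initial errors and noises. Let $\Pi(k)$ have $(j,i)$ entry $\pi_{ji}(k)$, and let $\bar{\mathbb G}$ be the union of the graphs over one period. Suppose that $i$ is reachable from $j$ in $\bar{\mathbb G}$. Every edge recurs within $T$ steps, and self-loops allow waiting. Hence the $(j,i)$ entry of $\Pi(k)\cdots\Pi(k+NT-1)$ is at least $\pi_l^{NT}$.

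Let $\mathbb B$ be a strongly connected component of $\bar{\mathbb G}$ with no incoming edge. Fix $K$, let $\mu(K)$ be the uniform probability vector on $\mathbb B$, and put $\mu(k)=\Pi(k)\mu(k+1)$. These are probability vectors on $\mathbb B$ with all entries there at least $\pi_l^{NT}/N$. For $k\le K-NT$ this follows from the preceding bound, and for larger $k$ from the self-loops.

Multiplying (6) by $\mu_i(k+1)$ and summing over $i$ and $k$ gives a telescoping sum. Letting $K\to\infty$ yields

$$\sum_{k\ge1}\|y_j(k)\|^2\le cJ,\qquad j\in\mathbb B.\tag{17}$$

Let $\mathbb F$ contain the nodes outside all such components. On $\mathbb F$, (5) reads

$$y_i(k+1)=G_i(k)\sum_{j\in\mathbb F}\pi_{ji}(k)y_j(k)+\tilde b_i(k),\qquad\sum_k\max_i\|\tilde b_i(k)\|^2\le cJ.\tag{18}$$

Every node of $\mathbb F$ is reachable from outside $\mathbb F$. Hence products of $s$ consecutive principal submatrices of $\Pi$ on $\mathbb F$ have column sums at most $c\rho^{2s}$, for some $\rho\in(0,1)$. Write $|y|_k=\max_{j\in\mathbb F}\|y_j\|_{\bar P_j(k)}$. By (6), every unforced solution of (18) satisfies

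$$|y(t+s)|_{t+s}\le c\rho^s|y(t)|_t.\tag{19}$$

For the actual solution, $|y(k-s)|_{k-s}\le\sqrt J$, so

$$\max_{j\in\mathbb F}\|y_j(k)\|\le c\rho^s\sqrt J+\sum_{t=k-s}^{k-1}g^{k-1-t}\max_j\|\tilde b_j(t)\|.$$

Let $k\to\infty$ and then $s\to\infty$. Together with (17) and (10), this proves assertion 1.

For assertion 2, it suffices to prove that the unforced system (18) is uniformly exponentially stable in the Euclidean norm. Young's convolution inequality then extends (17) to $\mathbb F$, and (10) finishes the proof.

Let $\Phi(k,t)=A(k-1)\cdots A(t)$, and take an unforced solution with $\max_j\|y_j(t)\|\le1$. Decompose $y_j(t)=r_j(t)+\lambda_j(t)$ along the invariant subspaces of $\Phi(t+T,t)^{\mathrm T}$ for eigenvalues of modulus $<1$ and $\ge1$, respectively. There are at most $T$ such decompositions, so the projections are uniformly bounded. Periodicity implies that $\|\Phi(t,t-s)^{\mathrm T}r_j(t)\|$ decays geometrically in $s$, and that $\|\Phi(t+s,t)^{-\mathrm T}\lambda_j(t)\|\le c(1+s)^n$.

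Dropping all measurements in (2)–(4) shows that $\bar P_j(t)\le c\sum_{s=0}^t\Phi(t,s)\Phi(t,s)^{\mathrm T}$. Hence $|r(t)|_t\le c$.

Propagate $\lambda$ by $\lambda_i(k+1)=A(k)^{-\mathrm T}\sum_{j\in\mathbb F}\pi_{ji}(k)\lambda_j(k)$. Then $\|\lambda_i(t+s)\|\le c(1+s)^n\rho^{2s}$, which is at most a constant times $\rho^s$. The remainder $r=y-\lambda$ obeys

$$r_i(k+1)=G_i(k)\sum_{j\in\mathbb F}\pi_{ji}(k)r_j(k)-\bar P_i(k+1)^{-1}Q(k)\lambda_i(k+1).$$

Since $\bar P_i(k+1)\ge Q(k)$, the last term has $\bar P_i(k+1)$-norm at most $\sqrt{q_u}\|\lambda_i(k+1)\|$. Superposition and (19) give $|r(t+s)|_{t+s}\le c(1+s)\rho^s$. Therefore $\|y_i(t+s)\|\le c(1+s)\rho^s$, as required. ∎

## V. Examples

Two analytic examples complete the picture.

**Example 1.** The convergence in Theorem 3 need not be exponential, even in a time-invariant system. Let $n=1$, $A=Q=R_j=\hat P_j(0)=1$, $C_1=0$ and $C_2=1$. Node 1 hears only itself, and node 2 hears both nodes with equal weights. Take $e_1(0)=1$, $e_2(0)=0$ and no noise. Then $y_1(k)=1/(k+1)$, $y_2(k)\ge0$ and $\hat P_2(k)\ge2/3$. Hence $e_2(k)\ge1/(3(k+1))$, although $\hat P_2(k)\le2$.

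**Example 2.** Dimension two in Theorem 2 is the smallest possible. For $n=1$, compare the network with an isolated filter, indexed by $0$, that has no sensor and starts from $\max_j\hat P_j(0)$. Then $Q(k-1)\le\bar P_j(k)\le\bar P_0(k)$, so $|G_j(k)|\le|G_0(k)|$. Without noise, (5) gives

$$|y_j(k)|\le\max_i|y_i(1)|\prod_{t=1}^{k-1}|G_0(t)|.$$

The products are square summable, by (6) applied to filter $0$. By (10), the noise-free error of every bounded node is square summable on any graph sequence.

## VI. Conclusion

Under Assumption 1, the worst-case rate at which a bounded node forgets initial errors on average is set by the number $M$ of unbounded nodes. For each fixed $M\ge1$, its order is $1/\lg^{(M-1)}K$. From $M=2$ on, neither the error nor the covariance need forget the initialization pointwise. A periodic graph restores convergence of the error, and a periodic transition matrix in addition restores a finite energy gain. For the forgetting of initial covariances, Corollary 1 gives only a lower bound, and the exact order remains open.

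## Appendix

The fusion inequality in the next lemma is the one used in [4], [6]. The prediction step is a completion of squares of the kind behind $H^\infty$ bounds for least-squares estimators [11].

**Lemma A.1.** *Relations (5) and (6) hold, and (6) is valid for arbitrary vectors $y_j(k)$. Moreover, $\|b_i(k)\|^2_{\bar P_i(k+1)}\le2\nu(k)$, the actual trajectory satisfies $V_j(k)\le J$, and (10) holds whenever $\hat P_i(k)\le pI$.*

*Proof.* From (1)–(4), with the argument $k$ omitted,

$$e_i=\hat P_i\sum_j\pi_{ji}\big(y_j-C_j^{\mathrm T}R_j^{-1}v_j\big),\qquad y^+\triangleq y_i(k+1)=\bar P_i(k+1)^{-1}(Ae_i+w).\tag{20}$$

Since $A\hat P_i=(\bar P_i(k+1)-Q)A^{-\mathrm T}$, this gives (5).

Now let the $y_j$ be arbitrary, and define $e_i$ and $y^+$ by (20). Then

$$\begin{aligned}\|e_i\|^2_{\hat P_i^{-1}}&=\max_\zeta\sum_j\pi_{ji}\Big(2\zeta^{\mathrm T}y_j-\|\zeta\|^2_{\bar P_j^{-1}}-2(C_j\zeta)^{\mathrm T}R_j^{-1}v_j-\|C_j\zeta\|^2_{R_j^{-1}}\Big)\\&\le\sum_j\pi_{ji}\big(V_j+\|v_j\|^2_{R_j^{-1}}\big).\end{aligned}\tag{21}$$

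Expanding the squares verifies that

$$\|e_i\|^2_{\hat P_i^{-1}}+\|w\|^2_{Q^{-1}}=V_i(k+1)+\|e_i-\hat P_iA^{\mathrm T}y^+\|^2_{\hat P_i^{-1}}+\|w-Qy^+\|^2_{Q^{-1}}.\tag{22}$$

The last term is at least $\frac{q_l}2\|y^+\|^2-\|w\|^2_{Q^{-1}}$. Thus (21) and (22) give (6).

Taking all $y_j=0$ in (6) bounds $b_i$. Using (22) at $k=0$ and (6) afterwards gives $V_j(k)\le J$. Finally, the part of $e_i$ in (20) due to the $y_j$ has norm at most $p\max_j\|y_j\|$. By (21), the part due to the $v_j$ has squared norm at most $p\nu(k)$. This gives (10). ∎

**Lemma A.2.** *In the system of Theorem 2, let $\sigma=4^\ell$ and $\sigma'=4^{\ell'}$. Suppose that before $\mathrm{Copy}(m,\ell,\ell')$, node $m$ has the certificate $(u_1/\sigma,\gamma)$ and the anchor $(\sigma u_1,\delta)$, and node $m+1$ has an anchor $(\beta u_1,\delta')$ with $0\le\beta\le\sigma$. Then afterwards:*

1. *Node $m$ has the certificate $(u_1/\sigma,\gamma+8/\sigma^2)$ and the anchor $(\sigma u_1,\delta+2/\sigma)$.*
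2. *Node $m+1$ has the certificate $(u_1/\sigma',2\gamma+4)$ and the anchor $(\sigma'u_1,(\delta+\delta')/2+7/\sigma)$.*
3. *Every other node $j\le M$ keeps its anchors. If it had a certificate $(u_1/\varsigma,\gamma'')$, it now has $(u_1/\varsigma,\gamma''+3\sigma^3/\varsigma^2)$.*

*Proof.* Recursion (13) and the Cauchy–Schwarz inequality give three rules.

- (R1) Prediction turns a certificate $(f,\gamma)$ into $(f^+,\gamma+\|f^+\|^2)$, where $f^+=A^{-\mathrm T}f$. Indeed, $(f^+)^{\mathrm T}\zeta-1=(f^{\mathrm T}\eta-1)+(f^+)^{\mathrm T}(\zeta-A\eta)$. It turns an anchor $(a,\delta)$ into $(Aa+b,\delta+\|b\|^2)$, for any chosen $b$.
- (R2) A measurement turns $(f,\gamma)$ into $(f+\kappa C_0^{\mathrm T},\gamma+\kappa^2)$, for any chosen $\kappa$. It preserves $(a,\delta)$ if $C_0a=0$.
- (R3) Fusion with weights $1/2$ gives the receiver the sender's certificate with $\gamma$ doubled. If the two anchors are at the same point, the receiver obtains the average of their values $\delta$.

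At step $t$ of a sweep, let $h=\min\{t,2H-t\}$. The transition matrix from the start of the sweep is $F=D^{-h}$ in sweeps 1 and 3, and $F=D^h$ in sweep 2. Write $f=F^{-1}\bar f$ and $a=F\bar a$. At the end of each sweep, $F=I$.

In these coordinates, prediction keeps $\bar f$ and adds $\|F^{-1}\bar f\|^2$ to $\gamma$. It may shift $\bar a$ by $\bar b$, adding $\|F\bar b\|^2$ to $\delta$. Over one sweep,

$$\sum_t4^{-h}\le2,\qquad\sum_t4^h\le2\cdot4^H=2\sigma^3.$$

*Other nodes.* Use no shifts. The three sweeps add at most $(2+2\sigma^3+2)/\varsigma^2\le3\sigma^3/\varsigma^2$ to $\gamma''$. This proves assertion 3.

*Certificate of node $m$.* At its first measurement, take $\kappa=-1/\sigma$, which changes $\bar f$ from $u_1/\sigma$ to $u_2/\sigma$. At its second, take $\kappa=1/\sigma$, which changes it back. Every prediction then adds $4^{-h}/\sigma^2$. The total increase is at most $(3\cdot2+2)/\sigma^2$.

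*Certificate of node $m+1$.* Apply (R3) at step $H$ of sweep 2. At the end of that sweep, the node has the certificate $(u_2/\sigma,2\gamma+10/\sigma^2)$.

Let $s=\ell-\ell'$, so that $4^s=\sigma/\sigma'$. The first $s$ predictions of sweep 3 add at most $\frac43\cdot4^s/\sigma^2$. At step $s$, take $\kappa=2^s/\sigma$. This adds $4^s/\sigma^2$ and changes $\bar f$ to $u_2/\sigma+\kappa FC_0^{\mathrm T}=u_1/\sigma'$. The remaining predictions add at most $2/\sigma'^2$. Since $\sigma\ge4$ and $\sigma'\ge1$, the final value is at most

$$2\gamma+\frac{10}{\sigma^2}+\frac7{3\sigma\sigma'}+\frac2{\sigma'^2}\le2\gamma+4.$$

*Anchors.* Move $\bar a$ only in the following prediction steps. Brackets contain upper bounds on the increase of $\delta$.

| Moment | Node $m$ | Node $m+1$ |
|---|---|---|
| Start | $(\sigma,0)$ | $(\beta,0)$ |
| Sweep 1, step $H$ | $(\sigma,\sigma)\ \ [1/\sigma]$ | $(\beta,\sigma)\ \ [1/\sigma]$ |
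| Sweep 2, step $H$ | unchanged | $(\sigma,\sigma)\ \ [1/\sigma]$ |
| Sweep 2, step $H+1$ | unchanged | $(\sigma',\sigma)\ \ [4/\sigma]$ |
| Sweep 3, step $H$ | $(\sigma,0)\ \ [1/\sigma]$ | $(\sigma',0)\ \ [1/\sigma]$ |

Node $m$ measures when $a=(\sigma,\sigma)$. Node $m+1$ measures when $a=(2^s\sigma',2^{-s}\sigma)$. In both cases $C_0a=0$. The two anchors coincide when the edge is active, so (R3) applies. The final values are at most $\delta+2/\sigma$ for node $m$, and

$$\tfrac12\big(\delta+\delta'+3/\sigma\big)+5/\sigma\le\tfrac12(\delta+\delta')+7/\sigma$$

for node $m+1$. This proves assertions 1 and 2. ∎

## References

[1] B. D. O. Anderson and J. B. Moore, "Detectability and stabilizability of time-varying discrete-time linear systems," *SIAM J. Control Optim.*, vol. 19, no. 1, pp. 20–32, 1981.

[2] J. B. Rawlings, T. Quah, and M. A. Müller, "On asymptotic stability of the time-varying Kalman filter for unstabilizable linear systems: An optimization perspective," arXiv:2609.18925, 2026.

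[3] S. J. Julier and J. K. Uhlmann, "A non-divergent estimation algorithm in the presence of unknown correlations," in *Proc. American Control Conf.*, 1997.

[4] G. Battistelli and L. Chisci, "Kullback–Leibler average, consensus on probability densities, and distributed state estimation with guaranteed stability," *Automatica*, vol. 50, no. 3, pp. 707–718, 2014.

[5] S. Wang and W. Ren, "On the consistency and confidence of distributed dynamic state estimation in wireless sensor networks," in *Proc. IEEE Conf. Decision and Control*, 2015, arXiv:1508.03351.

[6] X. He, W. Xue, and H. Fang, "Consistent distributed state estimation with global observability over sensor network," *Automatica*, vol. 92, 2018, arXiv:1711.04993.

[7] J. Qian, P. Duan, Z. Duan, and L. Shi, "Harmonic-coupled Riccati equation and its applications in distributed filtering," *IEEE Trans. Autom. Control*, vol. 69, 2024.

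[8] Z. Hu, B. Chen, C. Sun, and L. Yu, "Covariance-intersection-based distributed Kalman filtering: Stability problems revisited," arXiv:2504.05681, 2025.

[9] J. C. Willems, "Deterministic least squares filtering," *J. Econometrics*, vol. 118, 2004.

[10] B. Chazelle, "The convergence of bird flocking," *J. ACM*, vol. 61, no. 4, 2014.

[11] B. Hassibi and T. Kailath, "$H^\infty$ bounds for least-squares estimators," *IEEE Trans. Autom. Control*, vol. 46, no. 2, 2001.
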